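# How Many Experiments Identify a Sparse System up to Aliasing?

Claude

*Autonomous unpublished manuscript*

*Abstract*— A system $\dot x=Ax$ with $n$ states is started from $k$ initial states chosen in advance, and its full state is measured after one sampling period $h$. We ask how large $k$ must be for the data to determine $e^{hA}$ for every sparse $A$. Suppose that each row of $A$ has at most $s$ nonzero entries in unknown positions, that the absolute row and column sums are at most $\rho$, and that the skew-symmetric part has norm at most $\omega\le\rho$. For an integer $M\ge0$ with $M\pi<h\omega<(M+1)\pi$, put $m=\min\{s^{2M+1},n\}$. Up to constants depending on $h\omega$ and $h\rho$, we prove that $m\log(en/m)$ experiments are necessary and sufficient for stable identification. Order $m$ experiments are necessary even for noiseless trajectories of infinite length. Thus the exponent of $s$ rises by two whenever $h$ passes a multiple of the Nyquist period. If only the spectral norm is bounded, by $\sigma$, then for large $n$ the number is $e^{2h\sigma\sqrt s}$, up to a power of $s$ and a factor $\log n$.

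## I. INTRODUCTION

In network reconstruction, experiments are usually few and samples far apart. Sparsity of the network is expected to compensate for both shortages. If $Ax$ could be measured directly, compressed sensing would recover a matrix with $s$ nonzero entries per row from about $s\log n$ experiments. A sampled system returns $e^{hA}x$ instead, and $e^{hA}$ is typically dense. This note determines what is left of the saving.

Yue, Thunberg and Gonçalves [1] treat the two shortages separately. For partial data they exclude aliasing, and count the experiments needed for first-order identification on a known linear subspace [1, Prop. 9]. For slow sampling they first compute the whole of $e^{hA}$ from $n$ independent states, and then search for a sparse logarithm; see also [2]. The econometric work on aliasing likewise starts from the complete exponential [3], [4]. Generic local identifiability from sampled trajectories is studied in [5].

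The closest result on incomplete data that we know of is due to Park and Nakatsukasa [6]. They apply compressed sensing to each row of a function of a sparse matrix, and treat entries beyond a chosen graph distance as noise. This gives an approximation, whose error bound improves as the distance and the number of products grow.

We put the two halves of [1] together. *How many experiments ensure that the only sparse models fitting the data are true system aliases?* For systems of bandwidth $\omega$ with bounded row and column sums, the answer is a staircase. For large $n$, and up to a logarithmic factor, it is $s$ when $h\omega<\pi$, $s^3$ when $\pi<h\omega<2\pi$, $s^5$ when $2\pi<h\omega<3\pi$, and so on (Theorem 4). Slow sampling therefore has a price even for a user who only wants to predict samples and does not care which alias is the true one. The bound on row and column sums cannot be replaced by a bound on the spectral norm (Theorem 14).

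For the upper bound we show that a difference of two exponentials is a well-conditioned average of a sparse matrix, even when the two systems are nearly aliases. Applying $(e^z-1)/z$ to a commutator is a known device in the study of commuting exponentials [8], [9], and we combine it with standard compressed sensing estimates [7]. The main work is the matching lower bound. It constructs sparse systems whose exponentials differ only along paths of length $2M+1$.

All results concern the worst case over a class of systems. We do not give an efficient reconstruction algorithm. Three known facts are used.

### A. Restricted isometries

**Theorem 1** ([7, Thm. 9.2]). *There are absolute constants $C_0,c_0>0$ with the following property. Let $1\le r\le n$ and $k\ge C_0r\log(en/r)$, and let $X\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/k)$ entries. With probability at least $1-2e^{-c_0k}$,*
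$$\tfrac34\|v\|_2\le\|X^Tv\|_2\le\tfrac54\|v\|_2\tag{1}$$
*for all $v$ with at most $r$ nonzero entries.*

**Lemma 2** ([7, Lem. 10.12]). *For integers $1\le t<n$ there are at least $(n/4t)^{t/2}$ subsets of $\{1,\dots,n\}$ of size $t$, any two of which share fewer than $t/2$ elements.*

### B. Polynomials of bidiagonal matrices

**Theorem 3** (Opitz [10]). *Let $S$ be upper bidiagonal with diagonal $\mu_0,\mu_1,\dots$ and ones on the superdiagonal. For a polynomial $f$ and $i\le j$, the entry $f(S)_{ij}$ is the divided difference $f[\mu_i,\dots,\mu_j]$.*

## II. PROBLEM FORMULATIONS

### A. General notation

The matrix norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the induced ones, and $\|\cdot\|_F$ is the Frobenius norm. We write $|A|$ for the entrywise absolute value, $\mathbf e_i$ for a unit coordinate vector, and $E_{ij}=\mathbf e_i\mathbf e_j^T$. Throughout, $n\ge2$ and $1\le s\le n$.

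The columns of $X\in\mathbb R^{n\times k}$, $k\ge1$, are the initial states, and the data are $e^{hA}X$. The matrix $A$ is known to lie in a class $\mathscr S\subseteq\mathbb R^{n\times n}$. Following [1], a *system alias* of $A$ is a matrix $B\ne A$ in $\mathscr S$ with $e^{hB}=e^{hA}$. No choice of $X$ separates such a pair.

**Definition 1** (spurious aliasing). A matrix $B\in\mathscr S$ is a *spurious alias* of $A$ if $e^{hB}X=e^{hA}X$ but $e^{hB}\ne e^{hA}$. We call $X$ *sufficient* if no $A\in\mathscr S$ has a spurious alias. We call $X$ *stable* if
$$\tfrac12\|e^{hA}-e^{hB}\|_F\le\|(e^{hA}-e^{hB})X\|_F\le\tfrac32\|e^{hA}-e^{hB}\|_F$$
for all $A,B\in\mathscr S$. The least number of columns of a sufficient $X$ is $k(\mathscr S,h)$, and that of a stable $X$ is $k_{\rm st}(\mathscr S,h)$.

In the notation of [1], sufficiency says that
$$\mathscr E(A,X^T\otimes I,h,\mathscr S)=\mathscr E(A,I,h,\mathscr S)\quad\text{for all }A\in\mathscr S .$$
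Clearly $k\le k_{\rm st}\le n$. If $X$ is stable and the data carry an additive error $W$, every least-squares fit $\hat A\in\mathscr S$ satisfies $\|e^{h\hat A}-e^{hA}\|_F\le4\|W\|_F$.

### B. Sparse band-limited systems

**Definition 2.** The *bandwidth* of $A$ is $w(A)=\frac12\|A-A^T\|_2$. For $0<\omega\le\rho$, the class $\mathscr S(s,\omega,\rho)$ consists of the real $n\times n$ matrices with at most $s$ nonzero entries in each row and
$$w(A)\le\omega,\qquad\|A\|_1\le\rho,\qquad\|A\|_\infty\le\rho .$$

Every eigenvalue of $A$ satisfies $|\operatorname{Im}\lambda|\le w(A)$, and the bound is attained when $A$ is normal. So $h\omega<\pi$ is the Nyquist condition of [1, Thm. 4] for this class. Remark 2 shows that a bound on the eigenvalues alone would be of no use here.

**Theorem 4** (sampling theorem for sparse systems). *Let $\mathscr S=\mathscr S(s,\omega,\rho)$, let $M\ge0$ be an integer with $M\pi<h\omega<(M+1)\pi$, and put $m=\min\{s^{2M+1},n\}$. There are $c,C>0$, depending only on $h\omega$ and $h\rho$, such that*
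$$c\,m\log\frac{en}{m}\le k_{\rm st}(\mathscr S,h)\le C\,m\log\frac{en}{m},\tag{2}$$
$$c\,m\le k(\mathscr S,h)\le C\,m\log\frac{en}{m}.\tag{3}$$
*Moreover, for every $X$ with fewer than $cm$ columns there are $A,B\in\mathscr S$ with $e^{hA}\ne e^{hB}$ and $e^{jhA}X=e^{jhB}X$ for all integers $j$.*

Section III proves the upper bounds, using only $h\omega<(M+1)\pi$. Section IV proves the lower bounds, using only $h\omega>M\pi$. In all proofs we replace $hA$ by $A$, so that $h=1$, and we put
$$L=2M+1 .$$

## III. NO SPURIOUS ALIASING

### A. A sparse factor of the difference of exponentials

The usual formula $e^A-e^B=\int_0^1e^{tA}(A-B)e^{(1-t)B}dt$ compares $e^A-e^B$ with the sparse matrix $A-B$. Under slow sampling the comparison breaks down, since $e^A-e^B$ can be arbitrarily small while $A-B$ is not. We replace $A-B$ by a matrix that vanishes at aliases. Define
$$T(Y)=AY-YB,\qquad Q(z)=z\prod_{j=1}^M\Big(1+\frac{z^2}{4\pi^2j^2}\Big),\qquad G=Q(T)\,I .$$
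Let $\kappa$ be the probability density on $[0,1]$ proportional to $\sin^{2M}(\pi t)$.

**Lemma 5.** *For all $A,B\in\mathbb R^{n\times n}$,*
$$e^A-e^B=\int_0^1\kappa(t)\,e^{tA}\,G\,e^{(1-t)B}\,dt.\tag{4}$$
*If $w(A),w(B)\le\omega<(M+1)\pi$ and $\|A\|_2,\|B\|_2\le\sigma$, then*
$$\|G\|_F\le\Gamma\,\|e^A-e^B\|_F,\tag{5}$$
*where $\Gamma\ge1$ depends only on $M,\omega,\sigma$.*

*Proof.* The function $F(z)=(e^z-1)/Q(z)$ is entire, and $F(0)=1$. Put $I_M(z)=\int_0^1e^{tz}\sin^{2M}(\pi t)\,dt$. Then $I_0=(e^z-1)/z$, and for $M\ge1$ two integrations by parts give
$$(z^2+4\pi^2M^2)I_M=2M(2M-1)\pi^2I_{M-1}.$$
Hence $I_M$ is a constant multiple of $F$. Together with Euler's product for $\sinh$, this yields
$$F(z)=\int_0^1\kappa(t)e^{tz}dt=e^{z/2}\prod_{j>M}\Big(1+\frac{z^2}{4\pi^2j^2}\Big).\tag{6}$$
Since $e^{tT}(Y)=e^{tA}Ye^{-tB}$, we have $F(T)G=e^Ae^{-B}-I$. The first expression in (6) now gives (4). The second gives
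$$e^{-A/2}(e^A-e^B)e^{-B/2}=\prod_{j>M}\Big(1+\frac{T^2}{4\pi^2j^2}\Big)G.\tag{7}$$

Regard $T$ as an operator on $\mathbb C^{n\times n}$ with the Frobenius inner product. Its skew-adjoint part has norm at most $2\omega$. Therefore, for $j>M$,
$$\|(T\pm2\pi\mathrm ij)Y\|_F\ge(2\pi j-2\omega)\|Y\|_F .$$
The $j$-th factor in (7) thus has least singular value at least $(1-\omega/(\pi j))^2>0$. Since $\|T\|\le2\sigma$, that value is also at least $1-\sigma^2/(\pi j)^2$.

Use the first bound for $\pi j\le2\sigma$ and the second otherwise. The product of these bounds is a number $\gamma\in(0,1]$. The left side of (7) has norm at most $e^\sigma\|e^A-e^B\|_F$, so (5) holds with $\Gamma=e^\sigma/\gamma$. $\square$

### B. A sufficient number of experiments

**Proposition 6.** *Let $h=1$. Suppose that every $A\in\mathscr S$ has at most $s$ nonzero entries per row and satisfies*
$$w(A)\le\omega<(M+1)\pi,\qquad\|A\|_2\le\sigma,\qquad\big\||A|\big\|_2\le\rho,\qquad\|A\|_\infty\le\rho.$$
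*Put $m=\min\{s^L,n\}$. There is $C_1=C_1(M,\omega,\sigma)$ such that, for $k\ge C_1e^{2\rho}m\log(en/m)$, the Gaussian matrix $X$ of Theorem 1 is stable with probability at least $1-2e^{-c_0k}$.*

*Proof.* For a matrix $Y$ with rows $Y_i$, let $\|Y\|_*=(\sum_i\|Y_i\|_{\ell_1}^2)^{1/2}$. This is a norm, and
$$\|AY\|_*\le\big\||A|\big\|_2\|Y\|_*,\qquad\|YB\|_*\le\|B\|_\infty\|Y\|_* .$$
Let $A,B\in\mathscr S$ and $\Delta=e^A-e^B$. The matrix $G$ is a linear combination of the products $A^iB^j$ with $i+j\le L$. Each of its rows therefore has at most $(L+1)^2m$ nonzero entries. By (4), the Cauchy–Schwarz inequality and (5),
$$\|\Delta\|_*\le e^\rho\|G\|_*\le(L+1)\,\Gamma e^\rho\sqrt m\,\|\Delta\|_F.\tag{8}$$

Let $r=\lceil64(L+1)^2\Gamma^2e^{2\rho}m\rceil$. Apply Theorem 1 with order $\min\{r,n\}$. For a suitable $C_1$, with the stated probability, (1) holds for all vectors with at most $r$ nonzero entries.

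Split an arbitrary vector $v$ into consecutive blocks $v_0,v_1,\dots$ of $r$ entries, in decreasing order of magnitude. Then $\|v_i\|_2\le\|v_{i-1}\|_1/\sqrt r$, so $\sum_{i\ge1}\|v_i\|_2\le\|v\|_1/\sqrt r$. Applying (1) to each block gives
$$\big|\,\|X^Tv\|_2-\|v\|_2\big|\le\tfrac14\|v\|_2+\frac{2\|v\|_1}{\sqrt r}.$$
We use this for every row of $\Delta$. By (8) and the choice of $r$,
$$\big|\,\|\Delta X\|_F-\|\Delta\|_F\big|\le\tfrac14\|\Delta\|_F+\frac{2\|\Delta\|_*}{\sqrt r}\le\tfrac12\|\Delta\|_F.\qquad\square$$

For $A\in\mathscr S(s,\omega,\rho)$ we have $\|A\|_2\le\||A|\|_2\le(\|A\|_1\|A\|_\infty)^{1/2}\le\rho$. Proposition 6 with $\sigma=\rho$ thus proves the upper bounds in (2) and (3).

When $M=0$ we have $G=A-B$, and (5) lets us identify the generator itself.

**Corollary 7.** *Let $h\omega<\pi$. There is an $X$ with at most $Cs\log(en/s)$ columns such that*
$$h\|A-B\|_F\le C\,\|(e^{hA}-e^{hB})X\|_F\quad\text{for all }A,B\in\mathscr S(s,\omega,\rho).$$
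*The matrix $X$ can be chosen stable, and $C$ depends only on $h\omega$ and $h\rho$.*

## IV. SPURIOUS ALIASING UNDER SLOW SAMPLING

The exponent $L$ in Proposition 6 is the degree of $Q$. To show that it cannot be lowered, we need sparse systems for which the nonzero rows of $e^A-e^B$ carry an arbitrary vector with about $s^L$ entries. All contributions from shorter paths must cancel. We first arrange this in a pair of matrices whose size depends only on $M$, and then let the paths branch.

Put
$$\lambda_i=i-\frac M2,\qquad\Lambda=\{\lambda_0,\dots,\lambda_M\},\qquad q(t)=\prod_{i=0}^M(t-\lambda_i).$$
Let $u$ be a real polynomial with $u(\lambda)=1/q'(\lambda)$ on $\Lambda$, and let $N=uq$. Then $N=0$ and $N'=1$ on $\Lambda$.

Write $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. If a real matrix $a$ satisfies $q(a)^2=0$, then
$$\exp(2\pi j\,J\otimes a)=(-1)^{jM}\big(I+2\pi j\,J\otimes N(a)\big),\qquad j\in\mathbb Z.\tag{9}$$
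Indeed, $\cos(2\pi jt)$ and $\sin(2\pi jt)$ have the same values and first derivatives on $\Lambda$ as $(-1)^{jM}$ and $(-1)^{jM}2\pi jN(t)$, respectively.

### A. Cancelling the short paths

Let $S$ be the upper bidiagonal matrix, indexed by $0,\dots,M$, with diagonal $\lambda_0,\dots,\lambda_M$ and ones on the superdiagonal. Note that $q(S)=0$. Define
$$\mathscr T=\{P\in\mathbb R^{(M+1)\times(M+1)}:P_{ij}=0\text{ whenever }i+j<M\}.$$

**Lemma 8.** *Every real $(M+1)\times(M+1)$ matrix has the form $u(S)P+P'u(S)^T$ with $P,P'\in\mathscr T$.*

*Proof.* Let $\phi_i(t)=\prod_{l>i}(t-\lambda_l)$, which has degree $M-i$. Identify a matrix $P$ with the function $\sum_{i,j}P_{ij}\phi_i(t)\phi_j(t')$ on $\Lambda\times\Lambda$. This is a linear bijection onto the real functions on that grid.

We have $t\phi_i=\lambda_i\phi_i+\phi_{i-1}$, and $\phi_{-1}=q$ vanishes on $\Lambda$. So $P\mapsto SP$ and $P\mapsto PS^T$ become multiplication by $t$ and by $t'$. The space $\mathscr T$ becomes the space $\Pi_M$ of polynomials of total degree at most $M$. We must show that $u(t)\Pi_M+u(t')\Pi_M$ contains every function on the grid.

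By Lagrange interpolation, $\sum_{\lambda\in\Lambda}u(\lambda)\lambda^i=0$ for $0\le i<M$. A monomial of total degree at most $2M-1$ has degree below $M$ in one of its two variables. Hence $u(t')\Pi_{M-1}$ is orthogonal to $u(t)\Pi_M$ in the standard inner product on the grid. Here $\Pi_{-1}=\{0\}$.

Since $u$ has no zero on $\Lambda$, these two spaces have dimensions $M(M+1)/2$ and $(M+1)(M+2)/2$. The dimensions add up to $(M+1)^2$, so the two spaces span all functions on the grid. Finally, $\Pi_{M-1}\subseteq\Pi_M$. $\square$

**Definition 3.** Suppose that each index $\gamma$ of a square matrix $a$ has a *level* $\ell(\gamma)\in\{0,\dots,L\}$. We call $a$ *graded* if $a_{\gamma\gamma'}\ne0$ implies $\ell(\gamma')-\ell(\gamma)\in\{0,1\}$. Its *level-preserving part* keeps only the entries with $\ell(\gamma')=\ell(\gamma)$.

**Lemma 9.** *There is a real graded matrix*
$$b=\begin{bmatrix}S&*\\0&S'\end{bmatrix},\qquad q(S')=0,$$
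*in which the indices $i=0,\dots,M$ of $S$ have level $i$, and whose level-preserving part is diagonal with entries in $\Lambda$, such that the following holds. For each $P\in\mathscr T$, padded with zeros, there is a matrix $g$ with $q(b)g=P$, where $g_{\gamma j}\ne0$ only if $j\in\{0,\dots,M\}$ and $\ell(\gamma)=L-j$.*

The matrix $b$ is obtained by attaching paths to $S$. The proof is in the Appendix.

**Proposition 10.** *There is a continuous family $a_\varepsilon$, $\varepsilon\in\mathbb R$, of real graded matrices of size $d=d(M)\ge4$ with the following properties.*

1. *The level-preserving part of $a_0$ is diagonal with entries in $\Lambda$.*
2. *$q(a_\varepsilon)^2=0$.*
3. *$N(a_\varepsilon)-N(a_0)=\varepsilon E_{\alpha\beta}$, for fixed indices with $\ell(\alpha)=0$ and $\ell(\beta)=L$.*

*Proof.* By Lemma 8, $E_{00}=u(S)P+P'u(S)^T$ for some $P,P'\in\mathscr T$. The space $\mathscr T$ is closed under transposition, so Lemma 9 provides $g$ and $g'$ with
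$$q(b)g=P,\qquad q(b)g'=P'^T .$$
The span of $\mathbf e_0,\dots,\mathbf e_M$ is invariant under $b$, which acts there as $S$. This span is annihilated by $q(b)$, and it contains all columns of $g^T$ and $g'^T$. Consequently
$$N(b)g=u(S)P,\qquad N(b)g'=u(S)P'^T,\qquad N(b)g^T=N(b)g'^T=0 .$$
For $f=g-g'^T$ it follows that
$$N(b)f-fN(b)^T=E_{00}.\tag{10}$$
Also, $f_{\gamma\gamma'}\ne0$ only if $\ell(\gamma)+\ell(\gamma')=L$.

Take two copies of the index set of $b$, and give the second copy the reversed levels $L-\ell$. Define
$$a_0=\begin{bmatrix}b&0\\0&b^T\end{bmatrix},\qquad U=\begin{bmatrix}I&\varepsilon f\\0&I\end{bmatrix},\qquad a_\varepsilon=U^{-1}a_0U .$$
The matrix $a_0$ is graded, and $U^{\pm1}$ preserve levels, so $a_\varepsilon$ is graded. The matrix $b$ has size at least two, so $d\ge4$.

Property 1 is inherited from $b$. The diagonal blocks of $q(b)$ vanish, so $q(b)^2=0$, which gives property 2. The only nonzero block of $N(a_\varepsilon)-N(a_0)$ is the upper right one. It equals $\varepsilon(N(b)f-fN(b)^T)$. By (10), property 3 holds with $\alpha$ and $\beta$ the two copies of the index $0$. $\square$

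### B. Branching

**Proposition 11.** *Let $M\pi<\omega\le\rho$. Let $p\ge1$ be an integer with $dp\le s$ and $2dp^L\le n$, and put $n'=\lfloor n/2\rfloor$. For $X\in\mathbb R^{n\times k}$, let $X_1$ consist of its first $n'$ rows and $X_2$ of the next $n'$ rows, and set $X'=[X_1\ X_2]/\sqrt2$.*

*For every nonzero $v\in\mathbb R^{n'}$ with at most $p^L$ nonzero entries, there are $A,B\in\mathscr S(s,\omega,\rho)$ and $\theta>0$ such that, for all integers $j$,*
$$\|e^{jA}-e^{jB}\|_F=|j|\,\theta\,\|v\|_2,\qquad\|(e^{jA}-e^{jB})X\|_F=|j|\,\theta\,\|X'^Tv\|_2.\tag{11}$$

*Proof.* Let $\bar v\in\mathbb R^{p^L}$ be the restriction of $v$ to a set of $p^L$ coordinates containing its support. For $\eta>0$, define $p^{l-1}\times p^l$ matrices
$$R_l=\eta\,(I\otimes\mathbf 1_p^T)\quad(1\le l<L),\qquad R_L=\eta\,(I\otimes\mathbf 1_p^T)\operatorname{diag}(\bar v).$$
Each has at most $p$ nonzero entries per row, and $R_1\cdots R_L=\eta^L\bar v^T$.

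Consider the algebra of $d\times d$ matrices $y$ with $y_{\gamma\gamma'}=0$ whenever $\ell(\gamma')<\ell(\gamma)$. Replace each index $\gamma$ by a block of $p^{\ell(\gamma)}$ indices. Let $\Phi(y)$ be the matrix whose $(\gamma,\gamma')$ block is
$$y_{\gamma\gamma'}\,R_{\ell(\gamma)+1}\cdots R_{\ell(\gamma')}$$
when $\ell(\gamma')\ge\ell(\gamma)$, and zero otherwise. An empty product is an identity matrix. Block multiplication shows that $\Phi$ is a unital algebra homomorphism.

Set
$$A=2\pi J\otimes\Phi(a_\varepsilon),\qquad B=2\pi J\otimes\Phi(a_0).$$
These matrices have size at most $2dp^L\le n$, and we pad them with zeros to size $n$. Each row has at most $dp\le s$ nonzero entries, because $a_\varepsilon$ is graded.

As $\varepsilon,\eta\to0$, both $\Phi(a_\varepsilon)$ and $\Phi(a_0)$ tend to a diagonal matrix with entries in $[-M/2,M/2]$. The common limit of $A$ and $B$ has bandwidth, $1$-norm and $\infty$-norm at most $M\pi<\omega\le\rho$. Hence $A,B\in\mathscr S(s,\omega,\rho)$ for small positive $\varepsilon$ and $\eta$.

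By (9) and Proposition 10, apart from the zero padding,
$$e^{jA}-e^{jB}=(-1)^{jM}\,2\pi j\varepsilon\;J\otimes\Phi(E_{\alpha\beta}).$$
The only nonzero block of $\Phi(E_{\alpha\beta})$ is the row $\eta^L\bar v^T$. So for $j\neq0$ the difference has two nonzero rows. They carry $\pm2\pi j\varepsilon\eta^L\bar v^T$ on two disjoint sets of columns.

The class is invariant under permutations of the states. We may therefore move these column sets to the chosen coordinates of $v$ and to their translates by $n'$. Then (11) holds with $\theta=2\sqrt2\,\pi\varepsilon\eta^L$. $\square$

*Proof of the lower bounds in Theorem 4.* Let $p\ge0$ be the largest integer with $dp\le s$ and $2dp^L\le n$, and put $r=p^L$. By maximality, $s<d(p+1)$ or $n<2d(p+1)^L$. Thus
$$r\le m\le2d^L(p+1)^L.\tag{12}$$

*Exact identification.* Suppose that $X$ has $k<m/(4(2d)^L)$ columns. Since $k\ge1$, (12) forces $p\ge1$, and then $2k<r$. The matrix $X'$ has $2k$ columns, so $X'^Tv=0$ for some nonzero $v$ with at most $r$ nonzero entries. By (11), the corresponding systems have different exponentials and identical sampled trajectories from all columns of $X$. This proves the lower bound in (3) and the last assertion of the theorem.

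*Stable identification, $p\ge2$.* If $X$ is stable, (11) gives
$$\tfrac12\|v\|_2\le\|X'^Tv\|_2\le\tfrac32\|v\|_2$$
for every $v\in\mathbb R^{n'}$ with at most $r$ nonzero entries. Put $t=\lfloor r/2\rfloor\ge r/3$, and note that $n'\ge dr\ge8t$.

Take the subsets of $\{1,\dots,n'\}$ supplied by Lemma 2, and normalize their indicator vectors to unit length. Their mutual distances exceed $1$. Their images in $\mathbb R^{2k}$ have norm at most $3/2$ and mutual distances greater than $1/2$. Comparing volumes of balls gives
$$(n'/4t)^{t/2}\le7^{2k}.$$
We have $n'/4t\ge\max\{2,\,n/(6r)\}$, and $r\le m\le2(2d)^Lr$ by (12). Hence $k\ge cm\log(en/m)$.

*Stable identification, $p\le1$.* Now $m$ is bounded in terms of $M$, so it suffices to prove $k\ge c\log(en)$. The class contains $0$ and the matrices $\omega E_{1j}$, $j=2,\dots,n$, whose exponentials are $I+\omega E_{1j}$. By stability, rows $2,\dots,n$ of $X$ have norm at most $3/2$ and mutual distances greater than $1/2$. Therefore $n-1\le7^k$. Together with $k\ge1$, this gives the bound. $\square$

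*Remark* 1. In Proposition 11 the columns of $A$ and $B$ have at most $d\le s$ nonzero entries, and the matrices $\omega E_{1j}$ have one. So Theorem 4 is unchanged if the columns are also required to be $s$-sparse.

## V. BOUNDS ON THE SPECTRAL NORM ONLY

Let $\mathscr S_2(s,\sigma)$ be the class of real matrices with at most $s$ nonzero entries per row and $\|A\|_2\le\sigma$, where $\sigma>0$. Row sums may now be as large as $\sigma\sqrt s$. We show that the factor $e^{2\rho}$ in Proposition 6 then describes the true growth.

The proof uses a standard fact on subset selection (compare [11]), which is proved in the Appendix.

**Lemma 12.** *Let $x_1,\dots,x_n$ span $\mathbb R^k$, and let $2k\le K\le n$. There is a set $\mathcal L$ of $K$ indices such that every $x_i$ with $i\notin\mathcal L$ can be written as*
$$x_i=\sum_{l\in\mathcal L}H_{il}x_l,\qquad\sum_{l\in\mathcal L}H_{il}^2\le\frac{2k}{K}.$$

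**Proposition 13.** *Let $s\ge2$, let $\nu\ge1$ be an integer, and suppose that $K=s^\nu\le n/2$. If $X\in\mathbb R^{n\times k}$ and*
$$k\le\frac{K\sigma^{2\nu}}{4e^{2\sigma}\,((\nu+1)!)^2\,\log(4K)},\tag{13}$$
*then there are nilpotent $A,B\in\mathscr S_2(s,\sigma)$ with $e^AX=e^BX$ and $e^A\ne e^B$.*

*Proof.* Condition (13) implies $2k\le K$. After enlarging its column space if necessary, we may assume that $X$ has rank $k$. Apply Lemma 12 to its rows $x_i$.

Build a complete $s$-ary tree of depth $\nu$ with leaf set $\mathcal L$. It has at most $K-1$ internal nodes. Label these, and one further node $o$ outside the tree, by distinct indices not in $\mathcal L$. Write $|i|$ for the depth of node $i$, and put $c_i=\sigma^{|i|}/(|i|+1)!$.

For a vector $\mu$ on the leaves, let $\mu_i$ be its sum over the leaves below $i$. The map
$$\mu\longmapsto\Big(\sum_{i\text{ internal}}c_i^2\,\mu_i\,H_{il}^2\Big)_{l\in\mathcal L}$$
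is linear with nonnegative coefficients. By the Perron–Frobenius theorem, it has an eigenvector $\mu$ that is a probability vector, with an eigenvalue $\theta\ge0$. The numbers $\mu_i$ sum to one at each depth. Summing the eigenvalue equation over $l$ therefore gives
$$\theta\le2ke^{2\sigma}/K.\tag{14}$$

Give the internal nodes independent random signs $\xi_i$, and set
$$z_l=-\sum_{i\text{ internal}}\xi_ic_i\sqrt{\mu_i}\,H_{il}.$$
The variance of $z_l$ is $\theta\mu_l$. By Hoeffding's inequality and a union bound, some choice of signs satisfies $z_l^2\le2\theta\mu_l\log(4K)$ for all leaves. Reversing all signs if necessary, we may assume that the root has sign $+1$.

Put $y_i=\xi_i\sigma^{|i|}\sqrt{\mu_i}$ at internal nodes, and $y_l=(\nu+1)!\,z_l$ at leaves. By (13) and (14), $y_l^2\le\sigma^{2\nu}\mu_l$. Hence, for every internal node $i$,
$$\sum_{i'\text{ child of }i}y_{i'}^2\le\sigma^2y_i^2.\tag{15}$$
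Define $B_{ii'}=y_{i'}/y_i$ when $i'$ is a child of $i$ and $y_i\ne0$. Let all other entries of $B$ be zero, and set $A=B+\sigma E_{o,\mathrm{root}}$.

Both matrices are nilpotent and have at most $s$ nonzero entries per row. Their rows have disjoint supports and, by (15), Euclidean norm at most $\sigma$. So $A,B\in\mathscr S_2(s,\sigma)$.

For $j\ge1$ we have $A^j-B^j=\sigma E_{o,\mathrm{root}}B^{j-1}$. The product of the weights on the path from the root to $i$ is $y_i$. It follows that
$$e^A-e^B=\sigma\,\mathbf e_o\Big(\sum_{i\text{ internal}}\xi_ic_i\sqrt{\mu_i}\,\mathbf e_i+\sum_{l\in\mathcal L}z_l\mathbf e_l\Big)^T .$$
The $(o,\mathrm{root})$ entry of this matrix is $\sigma\neq0$. Its product with $X$ is zero, by the definitions of $H$ and $z$. $\square$

**Theorem 14.** *Put $\tau=h\sigma$ and $\mathscr S_2=\mathscr S_2(s,\sigma)$. There are $c,C>0$, depending only on $\tau$, such that for $s\ge2$ and $n\ge2s^{\lceil\tau\sqrt s\rceil}$,*
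$$\frac{c\,e^{2\tau\sqrt s}}{s^2\log s}\le k(\mathscr S_2,h)\le k_{\rm st}(\mathscr S_2,h)\le C\,s^{2\lfloor\tau/\pi\rfloor+1}\,e^{2\tau\sqrt s}\log(en).$$

*Proof.* Let $h=1$. For $A\in\mathscr S_2$, the Cauchy–Schwarz inequality gives $\|A\|_\infty\le\sigma\sqrt s$ and
$$\big\||A|x\big\|_2^2\le s\sum_{i,j}A_{ij}^2x_j^2\le s\sigma^2\|x\|_2^2 .$$
The upper bound is Proposition 6 with $\omega=\sigma$, $M=\lfloor\sigma/\pi\rfloor$ and $\rho=\sigma\sqrt s$.

For the lower bound, take $\nu=\lceil\sigma\sqrt s\rceil$ in Proposition 13. Stirling's formula gives
$$\frac{K\sigma^{2\nu}}{((\nu+1)!)^2}=\frac{(\sigma\sqrt s)^{2\nu}}{((\nu+1)!)^2}\ge c\,s^{-3/2}e^{2\sigma\sqrt s},$$
while $\log(4K)\le C\sqrt s\log s$. $\square$

*Remark* 2. Without any norm bound, sparsity saves at most one experiment, even for nilpotent matrices with $s=1$. Suppose $k\le n-2$. Choose $v\ne0$ with $v_1=0$ and $X^Tv=0$, and let $i_1,\dots,i_r$ be its support. Let $B$ have the entries $B_{i_j,i_{j+1}}=(j+1)v_{i_{j+1}}/v_{i_j}$ for $j<r$, and no others. For $A=B+v_{i_1}E_{1,i_1}$ we get $e^A-e^B=\mathbf e_1v^T$, so $B$ is a spurious alias of $A$.

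## VI. CONCLUSIONS

For sparse systems with bounded row and column sums, the number of experiments needed for stable identification up to system aliasing has order $m\log(en/m)$, where $m=\min\{s^{2\lfloor h\omega/\pi\rfloor+1},n\}$, provided that $h\omega/\pi$ is not an integer. The Nyquist period is therefore the first of an infinite sequence of thresholds. Under a spectral norm bound alone, the number is exponential in $\sqrt s$ for large $n$, at every fixed sampling period.

We have not determined the behaviour exactly at the thresholds, or whether the full logarithmic factor in (3) is needed for noiseless data. An efficient algorithm attaining (2) also remains to be found.

## APPENDIX
### PROOFS OF LEMMAS

*A. Proof of Lemma 9*

Start from the path $0\to1\to\dots\to M$ described by $S$. For every pair $(i,j)\in\{0,\dots,M\}^2$ with $i+j\ge M$, put $\delta=L-i-j$. Then $1\le\delta\le M+1$. Attach to node $i$ a path
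$$i\to\gamma_1\to\dots\to\gamma_\delta$$
of new nodes, with unit edge weights and levels $\ell(\gamma_l)=i+l$. Give the new nodes distinct diagonal entries $\mu_1,\dots,\mu_\delta\in\Lambda$, with $\mu_\delta=\lambda_i$. The last node has level $L-j$.

Let $b$ be the resulting matrix. It is graded and has the required block form and level-preserving part. Each diagonal block of $S'$ has distinct eigenvalues in $\Lambda$, so $q(S')=0$.

Fix $(i,j)$ and consider the vector $y_{ij}=q(b)\mathbf e_{\gamma_\delta}$. Each node has at most one predecessor. The coordinate vectors on the path from $0$ to $\gamma_\delta$ therefore span an invariant subspace, on which $b$ is bidiagonal. So $y_{ij}$ is supported on this path, and Theorem 3 gives its entries.

- At a new node $\gamma_l$, the entry is $q[\mu_l,\dots,\mu_\delta]$. It vanishes, because the arguments are distinct roots of $q$.
- At node $i$, the entry is $q[\lambda_i,\mu_1,\dots,\mu_\delta]=q_1(\lambda_i)$, where $q_1(t)=q(t)/\prod_l(t-\mu_l)$. It is nonzero, because $\lambda_i=\mu_\delta$ is a simple root of $q$.
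- At a node $i'<M-j$, the entry is a divided difference of order $L-j-i'\ge M+2$. It vanishes, because $\deg q=M+1$.

Thus $y_{ij}$ lies in the span of $\mathbf e_{M-j},\dots,\mathbf e_i$ and has a nonzero $\mathbf e_i$ component. For fixed $j$, the vectors $y_{ij}$ with $M-j\le i\le M$ form a basis of the span of $\mathbf e_{M-j},\dots,\mathbf e_M$.

Column $j$ of any $P\in\mathscr T$ lies in that span. It is therefore the image under $q(b)$ of a vector supported on level $L-j$. Take this vector as column $j$ of $g$, and let the columns of $g$ outside $\{0,\dots,M\}$ be zero. $\square$

*B. Proof of Lemma 12*

Choose $\mathcal L$ of size $K$ to maximize the determinant of $W=\sum_{l\in\mathcal L}x_lx_l^T$. The maximum is positive. For $i\notin\mathcal L$, put $H_{il}=x_l^TW^{-1}x_i$. Then
$$x_i=\sum_{l\in\mathcal L}H_{il}x_l,\qquad a:=\sum_{l\in\mathcal L}H_{il}^2=x_i^TW^{-1}x_i .$$
Let $W'=W+x_ix_i^T$. The $K+1$ numbers $t_l=x_l^TW'^{-1}x_l$, $l\in\mathcal L\cup\{i\}$, sum to $k$. Moreover,
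$$\det(W'-x_lx_l^T)=(1-t_l)\det W' .$$
By the choice of $\mathcal L$, the number $t_i$ is the smallest of them. Hence $a/(1+a)=t_i\le k/(K+1)$, which gives $a\le k/(K+1-k)\le2k/K$. $\square$
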